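# Nearly Instance-Optimal Best-of-Both-Worlds Regret with Feedback Graphs

Claude

*Autonomous unpublished manuscript*

## Abstract

In online learning with a feedback graph, the optimal regret under stochastic losses is of order $c^*\log T$, where $c^*$ is the value of a covering program determined by the graph and the gaps. Known policies that also guarantee $\sqrt T$ regret against an adversary pay for an independent set instead, which can cost a factor of the order of the number of arms more. We show that the coefficient attainable by such best-of-both-worlds (BOBW) policies is governed by the value $\kappa$ of a *soft* covering program. It satisfies $c^*\le\kappa\le c^*\log(ed)$, where $d$ is the maximum degree. For every graph with self-loops, we give a policy with stochastic regret $O(\kappa\log T)$, up to a term independent of $T$, and with the best known adversarial regret. We also prove an instance-wise lower bound for all BOBW policies that matches this coefficient up to a factor $O(\log\log d)$, and up to a universal constant on unions of equal cliques with equal gaps. Hence, unlike in multi-armed bandits, adversarial robustness is incompatible with the stochastic optimum, and its worst-case price is a factor $\Theta(\log d)$.

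## 1 Introduction

Online learning with feedback graphs is a model of sequential decision making that contains both multi-armed bandits and prediction with expert advice (Mannor and Shamir, 2011). In each of $T$ rounds, an agent plays one of $K$ arms, suffers its loss, and observes the losses of its out-neighbors in a known graph. An arm can therefore be worth playing for what it reveals about other arms.

The value of these observations depends on how the losses are generated. In the adversarial regime, the regret is $\tilde\Theta(\sqrt{\alpha T})$ for large $T$, where $\alpha$ is the independence number (Alon et al., 2015). In the stochastic regime, the optimal regret grows as $c^*\log T$, where $c^*$ is the cost of the cheapest way to observe every suboptimal arm often enough (Buccapatnam et al., 2014; Wu et al., 2015; Marinov et al., 2022). A policy that performs well in both regimes without being told which one it faces is said to have a best-of-both-worlds (BOBW) guarantee (Bubeck and Slivkins, 2012). For multi-armed bandits, Tsallis-INF is optimal in both regimes up to constant factors (Zimmert and Seldin, 2021).

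Several BOBW policies are known for graphs. Erez and Koren (2021) obtained polylogarithmic stochastic regret in terms of a clique cover, and Ito et al. (2022) in terms of $\alpha$. Rouyer et al. (2022) obtained a bound of order $\log^2T$ times a sum of inverse gaps over an independent set. Dann et al. (2023) reduced the dependence on the horizon to $\log T$. For undirected graphs, Ito et al. (2024) proved the bound $O(\alpha\log(eK/\alpha)\log T/\Delta_{\min})$, where $\Delta_{\min}$ is the smallest gap.

None of these bounds reflects the covering structure behind $c^*$. For example, consider a star in which one leaf is optimal and all other arms have gap $\Delta$. Then $c^*=1/\Delta$, since the center reveals everything, whereas the coefficients above are at least of order $K/\Delta$. It has remained open whether a BOBW policy can attain $O(c^*\log T)$ and, if not, what it can attain.

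**Contribution.** We answer the first question negatively, and the second up to a doubly logarithmic factor. Both answers use the value $\kappa$ of a convex program in which the covering constraints are replaced by exponential penalties.

Our policy has stochastic regret $O(\kappa\log T)+\mathrm{poly}(K/\Delta_{\min})$ (Theorem 5). Its adversarial regret is $O(\sqrt{\alpha T\log(eK/\alpha)})$ on undirected graphs and $O(\sqrt{\alpha T}\log(eK/\alpha))$ on directed graphs. The coefficient $\kappa$ is never larger than that of Ito et al. (2024), up to a constant. On the star above, it is $O(\log K/\Delta)$.

Conversely, every policy with adversarial regret $O(T^{1-\gamma})$ has stochastic regret $\Omega(\gamma\kappa\log T/\log\log d)$, where $d$ is the maximum degree (Theorem 6). This holds on every graph with self-loops and every independent Bernoulli instance with means in $[1/2,3/4]$ and a unique best arm. On unions of cliques with equal gaps, the bound is $\Omega(\gamma c^*\log d\log T)$.

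Auer and Chiang (2016) showed that robustness has a price in bandits when the adversarial guarantee must hold with high probability. Our separation holds already for pseudo-regret, for which bandits have no such price beyond a constant factor.

## 2 Preliminaries

This section fixes the model and recalls the stochastic benchmark and the adversarial policy that we build on. Constants in $O(\cdot)$ and $\Omega(\cdot)$, and the degree and coefficients of $\mathrm{poly}(\cdot)$, are universal.

### 2.1 Problem formulation

Let $G$ be a known directed graph on $[K]$, $K\ge2$, with all self-loops. We write $j\to i$ for an edge, and call $G$ undirected if this relation is symmetric. Let $\alpha$ be the independence number when orientations and loops are ignored. Let $d$ be the largest in-degree or out-degree, counting the loop. For $x\in[0,\infty)^K$, define
$$N_i(x)=\sum_{j\to i}x_j .$$

In round $t$, the environment chooses $\ell_t\in[0,1]^K$. The agent draws $i_t$ from a distribution $w_t$ and observes $\ell_{t,i}$ whenever $i_t\to i$. The pseudo-regret is
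$$\mathrm{Reg}(T)=\max_{i\in[K]}\mathbb E\Big[\sum_{t=1}^T(\ell_{t,i_t}-\ell_{t,i})\Big].$$
We write $\mathbb E_t$ and $\mathbb P_t$ for conditioning on the history before round $t$.

In the adversarial regime, $\ell_t$ may depend on this history. In the stochastic regime, the vectors $\ell_t$ are i.i.d. with mean $\mu$, and their coordinates may be dependent. We assume that $\mu$ has a unique minimizer $i^*$, and put $\Delta_i=\mu_i-\mu_{i^*}$ and $\Delta_{\min}=\min_{i\ne i^*}\Delta_i$.

### 2.2 The covering program

Ruling out arm $i$ takes about $\Delta_i^{-2}\log T$ observations. This leads to
$$c^*=\min\big\{\langle\Delta,x\rangle:\ x\ge0,\ N_i(x)\ge\Delta_i^{-2}\text{ for all }i\ne i^*\big\}.\tag{1}$$
Without an adversarial requirement, regret $O(c^*\log T)+o(\log T)$ is attainable. Wu et al. (2015) prove this for Gaussian noise, and Remark 12 recalls an argument for bounded losses.

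### 2.3 Follow-the-regularized-leader with Tsallis entropy

We use the estimates
$$\hat\ell_{t,i}=\frac{\ell_{t,i}\mathbb 1[i_t\to i]}{N_i(w_t)},\qquad \hat L_t=\sum_{s<t}\hat\ell_s,\qquad \underline L_{t,i}=\hat L_{t,i}-\min_j\hat L_{t,j}.$$
Let $j_t$ be an arm with $\underline L_{t,j_t}=0$. As in Eldowa et al. (2023), the exponent of the regularizer is adapted to $K/\alpha$. Put $a=4+\log(K/\alpha)$. Let $\Lambda=\alpha^{1-1/a}$ if $G$ is undirected, and $\Lambda=2a\alpha^{1-1/a}$ otherwise. Define
$$p_t=\arg\min_{p}\Big\{\eta_t\langle\hat L_t,p\rangle-\frac a{a-1}\sum_ip_i^{1-1/a}\Big\},\qquad \eta_t=\sqrt{\frac{K^{1/a}}{a\Lambda t}},\tag{2}$$
where $p$ ranges over the probability simplex. The optimality condition is $p_{t,i}^{-1/a}=p_{t,j_t}^{-1/a}+\eta_t\underline L_{t,i}$. Hence
$$p_{t,j_t}\ge1/K,\qquad p_{t,i}\le(1+\eta_t\underline L_{t,i})^{-4}.\tag{3}$$

## 3 A best-of-both-worlds policy based on soft covering

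By (3), $p_t$ incurs bounded total regret if the estimated gaps grow almost linearly. In this section, we design additional exploration that secures this growth cheaply. Adding gap-dependent exploration to an adversarial policy goes back to Seldin and Slivkins (2014), and was done for graphs by Rouyer et al. (2022). Their analyses keep the gap estimates accurate with high probability and incur a second factor $\log T$. We instead allow the cumulative estimates to fluctuate, and pay for the fluctuations when they occur.

### 3.1 The soft covering program

For a gap vector $\Delta$, let $\delta_i=\min_{j\to i}\Delta_j$ be the cost of the cheapest observation of arm $i$. Let $\mathcal U=\{i:\delta_i>0\}$. Define
$$F_\Delta(x)=\langle\Delta,x\rangle+\sum_{i\in\mathcal U}\frac{\delta_i}{\Delta_i^2}\exp\big(-\Delta_i^2N_i(x)\big),\qquad \kappa=\min_{x\ge0}F_\Delta(x).\tag{4}$$
Here $x_j$ represents the number of planned plays of arm $j$ while time doubles. The exponential represents the chance that these plays leave arm $i$ looking competitive. The factor $\delta_i/\Delta_i^2$ is the cost of examining $i$ separately in that case.

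**Proposition 1.** *We have $c^*\le\kappa\le c^*\log(ed)$, and*
$$\kappa\le\min\Big\{\sum_{i\ne i^*}\frac1{\Delta_i},\ \frac{8\alpha\log(eK/\alpha)}{\Delta_{\min}}\Big\}.$$
*Moreover, $c^*\le\sum_{i\in I}1/\Delta_i$ for some set $I$ of suboptimal arms in which no two distinct arms observe each other.*

### 3.2 Surrogate observation probabilities

To decide when an arm needs separate examination, we require it to be observed with probability at least
$$q_{t,i}=\frac{100\,t}{\big(b_t+\min\{\underline L_{t,i},t\}\big)^2},\qquad b_t=100Kt^{3/4}.\tag{5}$$
These numbers are explicit and are not normalized. Such surrogates, which decay polynomially in $\underline L_{t,i}$, were used by Kim et al. (2025), Lee et al. (2026) and Lee and Yoo (2026) in place of the selection probabilities of follow-the-perturbed-leader. The quadratic decay is that of Tsallis-INF. Here the surrogate is a demand for observations, which any in-neighbor may supply.

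The plan is recomputed whenever $t$ is a power of two. We call the rounds $2^k\le t<2^{k+1}$ epoch $k$, and write $e_j$ for the $j$-th unit vector.

> **Algorithm 1: Tsallis FTRL with soft covering**
>
> Set $A=2^{16}$, $x^{(-1)}=0$ and $o^{(-1)}(i)=i$. For $t=1,2,\dots$, with $k=\lfloor\log_2t\rfloor$:
>
> 1. If $t=2^k$, let $\hat\Delta^{(k)}$ be the gaps of the unweighted averages of the observed losses (an empty average is $0$). Compute
> $$x^{(k)}\in\arg\min\Big\{F_{\hat\Delta^{(k)}}(x):0\le x_j\le\frac k{16AK}\Big\},\qquad o^{(k)}(i)\in\arg\min_{j\to i}\hat\Delta^{(k)}_j .$$
> 2. Set the planned exploration $u_t=A\,(x^{(k-1)}+x^{(k)})/t$.
> 3. Find the arms with unmet demand, $S_t=\{i\ne j_t:q_{t,i}>N_i(u_t)\}$, and set
> $$v_t=u_t+\sum_{i\in S_t}q_{t,i}\,e_{o^{(k-1)}(i)}.$$
> 4. Play $i_t\sim w_t=(1-\|v_t\|_1)p_t+v_t$, with $p_t$ from (2), and update $\hat L_{t+1}$.

The policy does not use $T$, and it solves the convex program in step 1 only $O(\log T)$ times. Each plan stays in force for two epochs. Thus, in epoch $k$, the plan $x^{(k-1)}$ has been followed for at least half of the elapsed time.

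### 3.3 Regret guarantees

The first lemma holds for arbitrary losses. It shows that $w_t$ is a distribution and that all demands are met.

**Lemma 2.** *For all $t$ and $i$, we have $\|v_t\|_1\le1/(2\sqrt t)$ and*
$$N_i(w_t)\ge\max\{N_i(p_t)/2,\ N_i(u_t),\ q_{t,i}\}.$$

In the stochastic regime, the demands alone make $i^*$ the leader, however poor the plans are.

**Lemma 3.** *In the stochastic regime, there are events $\mathcal G_t$, determined before round $t$, such that $\sum_t\mathbb P(\mathcal G_t^c)\le\mathrm{poly}(K/\Delta_{\min})$ and $\underline L_{t,i}\ge t^{7/8}$ on $\mathcal G_t$ for all $i\ne i^*$.*

The next lemma is the source of the exponential penalty in (4).

**Lemma 4.** *In the stochastic regime, let $t$ lie in epoch $k\ge1$, and put $s=2^{k-1}$. For all $i\ne i^*$, the events of Lemma 3 satisfy*
$$\mathbb E_s\big[q_{t,i}\mathbb 1[i\in S_t,\ \mathcal G_t]\big]\le\frac{O(1)}{t\Delta_i^2}\exp\big(-4\Delta_i^2N_i(x^{(k-1)})\big).$$

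Once the empirical gaps are accurate, an epoch therefore costs $O(\kappa)$.

**Theorem 5.** *Algorithm 1 has both of the following guarantees. In the adversarial regime,*
$$\mathrm{Reg}(T)=\begin{cases}O\big(\sqrt{\alpha T\log(eK/\alpha)}\big)&\text{if $G$ is undirected},\\ O\big(\sqrt{\alpha T}\,\log(eK/\alpha)\big)&\text{otherwise}.\end{cases}$$
*In the stochastic regime,*
$$\mathrm{Reg}(T)\le O(\kappa\log T)+\mathrm{poly}(K/\Delta_{\min}).$$

The adversarial bounds match those of Eldowa et al. (2023). The undirected one is optimal in the worst case over graphs with given $K$ and $\alpha$ (Chen et al., 2024).

By Proposition 1, the stochastic bound recovers the leading term of Tsallis-INF for bandits. It recovers that of Ito et al. (2024) and extends it to directed graphs. It also replaces the factor $\log^2T$ of Rouyer et al. (2022) by $\log(ed)\log T$. If the optimal arm observes all arms, then $\kappa=0$ and the regret is bounded.

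These comparisons concern the growth in $T$. Our additive polynomial has a large degree, so earlier bounds can be smaller for moderate horizons. We also prove no bound for corrupted losses, which the self-bounding analysis of Ito et al. (2024) does provide.

## 4 A lower bound for best-of-both-worlds policies

We now show that the soft program describes a limitation of all robust policies. For $\gamma\in(0,1/2]$, call a policy *$\gamma$-robust* on $G$ if there is a constant $C_0$ such that $\mathrm{Reg}(T)\le C_0T^{1-\gamma}$ for every $T$ and every fixed loss sequence. The policy may know $T$, and $C_0$ may depend on $G$.

**Theorem 6.** *Let the losses be independent Bernoulli variables with means in $[1/2,3/4]$ and a unique optimal arm. For a universal $c>0$, every $\gamma$-robust policy on $G$ satisfies*
$$\liminf_{T\to\infty}\frac{\mathrm{Reg}(T)}{\log T}\ \ge\ c\gamma\max\big\{c^*,\ \kappa-c^*\log(2e\log(8d))\big\}\ =\ \Omega\Big(\frac{\gamma\kappa}{\log\log(8d)}\Big).$$

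As in Auer and Chiang (2016), the proof uses geometrically growing phases, at the start of which a suboptimal arm may improve. A robust policy must detect this within the phase. Hence, even when nothing has changed, it must keep observing a constant fraction of the arms whose new samples happen to look good. The dual of (4) identifies a level of luck at which these arms are so sparse that one play can serve only a few of them.

The two theorems match up to a constant, for fixed $\gamma$, whenever $\kappa=O(c^*)$ or $\kappa\ge2c^*\log(2e\log(8d))$. In particular, they determine the worst-case price of robustness.

**Corollary 7.** *Let $G$ be a disjoint union of $\alpha\ge2$ cliques of size $d$. Let the losses be independent Bernoulli variables, with mean $1/2$ for one arm and mean $1/2+\Delta\le3/4$ for the others. Then $c^*=(\alpha-1)/\Delta$, and every $\gamma$-robust policy satisfies*
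$$\liminf_{T\to\infty}\frac{\mathrm{Reg}(T)}{\log T}=\Omega\big(\gamma\,c^*\log(ed)\big).$$

Thus no policy combines stochastic regret $O(c^*\log T)+o(\log T)$ with $\sqrt T$ adversarial regret on all graphs, even when $\alpha=2$. Since $d=K/\alpha$ here, the factor $\log(eK/\alpha)$ in the stochastic bound of Ito et al. (2024) is also necessary for BOBW policies.

## 5 Conclusion and future work

We characterized the coefficient of $\log T$ attainable by adversarially robust policies with graph feedback, up to a factor $O(\log\log d)$. It is given by a soft covering program, and it exceeds the purely stochastic optimum by a factor $\Theta(\log d)$ in the worst case.

The doubly logarithmic gap remains open. Our policy serves unmet demands one arm at a time, and serving them jointly may help on some graphs. Other open directions are graphs without self-loops, multiple optimal arms, corrupted losses, and a smaller additive term.

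## A Details on the soft covering program

The function $F_\Delta$ does not depend on $x_{i^*}$ and is coercive in the other coordinates. Fix a minimizer $x^\circ$ with $x^\circ_{i^*}=0$. Since $\delta_i\le\Delta_i$,
$$\kappa\le F_\Delta(0)\le\sum_{i\ne i^*}\frac1{\Delta_i},\qquad\text{and hence}\qquad x^\circ_j\le\frac K{\Delta_{\min}^2}.\tag{6}$$
Let $x^*$ be a solution of (1).

The theorem of Motzkin and Straus (1965) states that $y^\top(I+M)y\ge\|y\|_1^2/\alpha$ for $y\ge0$, where $M$ is the adjacency matrix of a simple graph with independence number $\alpha$. Applied to $G$ without orientations, it gives
$$\|y\|_1^2\le2\alpha\sum_{(j,i):\,j\to i}y_jy_i\qquad\text{for all }y\ge0.\tag{7}$$

### A.1 Proof of Proposition 1

Starting from $x^\circ$, add the amount $(\Delta_i^{-2}-N_i(x^\circ))_+$ to a cheapest in-neighbor of each $i\ne i^*$. The result is feasible for (1). Since $(1-z)_+\le e^{-z}$, its cost is at most $\kappa$. Thus $c^*\le\kappa$.

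For $\lambda\ge0$, we have
$$\kappa\le F_\Delta(\lambda x^*)\le\lambda c^*+e^{-\lambda}F_\Delta(0).\tag{8}$$
Moreover,
$$F_\Delta(0)\le\sum_{i\in\mathcal U}\delta_iN_i(x^*)\le\sum_i\sum_{j\to i}\Delta_jx_j^*\le d\,c^*.$$
Taking $\lambda=\log d$ gives $\kappa\le c^*\log(ed)$.

Next, let $S\subseteq[K]$. If $y\ge0$ is supported on $S$ and $\sum_{i:j\to i}y_i\le1$ for all $j\in S$, then (7) gives $\|y\|_1\le2\alpha$. By linear programming duality, some $x\ge0$ supported on $S$ has $\|x\|_1\le2\alpha$ and $N_i(x)\ge1$ on $S$.

Apply this to the arms with gaps in $[2^m\Delta_{\min},2^{m+1}\Delta_{\min})$, and scale $x$ by $(2^m\Delta_{\min})^{-2}$. This meets their constraints at cost at most $4\alpha2^{-m}/\Delta_{\min}$. Summing over $m\ge0$ gives $c^*\le8\alpha/\Delta_{\min}$. The displayed bound of the proposition now follows from (6), and from (8) with $\lambda=\log(K/\alpha)$.

Finally, scan the suboptimal arms in order of increasing gap, and put an arm in $I$ if no earlier member of $I$ observes it. The vector $\sum_{j\in I}\Delta_j^{-2}e_j$ is feasible for (1), which proves the last claim. ∎

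### A.2 The dual solution

**Lemma 8.** *For $i\in\mathcal U$, let $\rho_i=\exp(-\Delta_i^2N_i(x^\circ))$. Then*
$$\sum_{i\in\mathcal U:\,j\to i}\delta_i\rho_i\le\Delta_j\ \text{ for all }j,\qquad \kappa=\sum_{i\in\mathcal U}\frac{\delta_i\rho_i}{\Delta_i^2}\log\frac e{\rho_i},\qquad\sum_{i\in\mathcal U}\frac{\delta_i\rho_i}{\Delta_i^2}\le c^*.$$

*Proof.* The first claim is the condition $\partial_jF_\Delta(x^\circ)\ge0$, which holds with equality when $x_j^\circ>0$. Multiplying by $x_j^\circ$ and summing gives
$$\langle\Delta,x^\circ\rangle=\sum_{i\in\mathcal U}\delta_i\rho_iN_i(x^\circ)=\sum_{i\in\mathcal U}\frac{\delta_i\rho_i}{\Delta_i^2}\log\frac1{\rho_i}.$$
This proves the second claim. Multiplying by $x_j^*$ instead, and using $N_i(x^*)\ge\Delta_i^{-2}$, proves the third. ∎

## B Proofs of the lemmas in Section 3

### B.1 Proof of Lemma 2

The box constraint and $k\le2\sqrt t$ give $\|u_t\|_1\le k/(8t)\le1/(4\sqrt t)$. Also $q_{t,i}\le1/(100K^2\sqrt t)$. Hence $\|v_t\|_1\le1/(2\sqrt t)$, so $w_t\ge p_t/2$ and $w_t\ge u_t$.

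For $i\ne j_t$, step 3 ensures $N_i(v_t)\ge q_{t,i}$. For $i=j_t$, the self-loop and (3) give $N_i(w_t)\ge1/(2K)\ge q_{t,i}$. ∎

### B.2 Moments of the estimated gaps

We now work in the stochastic regime. Define
$$Y_{t,i}=\hat L_{t,i}-(t-1)\mu_{i^*},\qquad B_t=\max_{s\le t}\max_i(-Y_{s,i}),\qquad Z_{t,i}=Y_{t,i}+B_t+b_t,$$
and let $\xi_{t,i}=\hat\ell_{t,i}-\mu_{i^*}$. The sequences $B_t$ and $b_t$ are nonnegative and nondecreasing, so
$$Z_{t,i}\ge b_t+\underline L_{t,i}\ge200,\qquad Z_{t+1,i}\ge Z_{t,i}+\xi_{t,i}.\tag{9}$$
By Lemma 2 and $0\le\mu_{i^*}\le\mu_i$,
$$\xi_{t,i}\ge-1,\qquad\mathbb E_t\xi_{t,i}=\Delta_i,\qquad\mathbb E_t\xi_{t,i}^2\le\mathbb E_t\hat\ell_{t,i}^2\le\frac1{q_{t,i}}\le\frac{(b_t+\underline L_{t,i})^2}{100t}.\tag{10}$$

**Lemma 9.** *We have $\mathbb E Z_{t,i^*}^{10}\le\mathrm{poly}(K)\,t^{15/2}\log^{10}(et)$.*

*Proof.* **The offset.** Fix $t$, and let $\theta=1/b_t$ and $\Psi_s=\sum_ie^{-\theta Y_{s,i}}$. Since $e^z\le1+z+z^2$ for $z\le1$, (10) gives, for $s<t$,
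$$\mathbb E_se^{-\theta\xi_{s,i}}\le1+\frac{(1+\theta\underline L_{s,i})^2}{100s}.$$
We have $e^{-\theta Y_{s,i}}\le\Psi_se^{-\theta\underline L_{s,i}}$, and $e^{-z}(1+z)^2\le2$ for $z\ge0$. Therefore
$$\mathbb E_s\Psi_{s+1}\le\Big(1+\frac K{50s}\Big)\Psi_s.$$
As $\Psi_1=K$ and $e^{\theta B_t}\le\max_{s\le t}\Psi_s$, Ville's inequality yields
$$\mathbb P(B_t\ge zb_t)\le K(et)^{K/50}e^{-z}.$$
Integrating, the variable $M_t=B_t+100Kb_t$ satisfies
$$\mathbb EM_t^{10}\le\mathrm{poly}(K)\,t^{15/2}\log^{10}(et).\tag{11}$$

**The optimal arm.** Drop the index $i^*$, and put $R_s=|Y_s|+M_s$. Using $\underline L_s\le|Y_s|+B_s$, $b_s/s\le100K$ and the truncation in (5), we obtain
$$|\xi_s|\le\frac1{q_s}\le\frac{2b_s^2+2s\underline L_s}{100s}\le\frac{R_s}{50},\qquad\mathbb E_s\xi_s=0,\qquad\mathbb E_s\xi_s^2\le\frac{R_s^2}{100s}.$$
Taylor's theorem gives
$$\mathbb E_sY_{s+1}^{10}\le Y_s^{10}+45(1.02)^8\frac{R_s^{10}}{100s}.$$
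Either $R_s\le1.1|Y_s|$ or $R_s\le11M_s$, so $R_s^{10}\le3Y_s^{10}+11^{10}M_s^{10}$. Hence
$$\mathbb EY_{s+1}^{10}\le\Big(1+\frac2s\Big)\mathbb EY_s^{10}+\frac{11^{10}}s\,\mathbb EM_s^{10}.$$
Now $Y_1=0$ and $\prod_{m=s+1}^{t-1}(1+2/m)\le2(t/s)^2$. By (11),
$$\mathbb EY_t^{10}\le\mathrm{poly}(K)\log^{10}(et)\sum_{s<t}t^2s^{9/2}\le\mathrm{poly}(K)\,t^{15/2}\log^{10}(et).$$
The claim follows from $0\le Z_t\le|Y_t|+M_t$. ∎

**Lemma 10.** *For $i\ne i^*$, $s\ge1$ and $t\ge2s$, we have $\mathbb E_s[(\Delta_it/Z_{t,i})^{10}]\le2^{22}$.*

*Proof.* Drop the index $i$. For $z\ge200$ and $\xi\ge-1$, Taylor's theorem gives
$$(z+\xi)^{-10}\le z^{-10}-10z^{-11}\xi+60z^{-12}\xi^2.$$
By (9) and (10), in every round $m$,
$$\mathbb E_mZ_{m+1}^{-10}\le Z_m^{-10}\Big(1+\frac1m-\frac{10\Delta}{Z_m}\Big).$$
Let $V_r=(\Delta r/Z_{s+r})^{10}$. For $r\le200$, we have $V_r\le1$. For $r\ge200$, use $(1+1/r)^{10}\le1+11/r$ and $V^{11/10}\ge2V-2^{11}$ to get
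$$\begin{aligned}\mathbb E_{s+r}V_{r+1}&\le\Big(1+\frac1r\Big)^{10}\Big[\Big(1+\frac1r\Big)V_r-\frac{10}rV_r^{11/10}\Big]\\&\le\Big(1+\frac{11}r\Big)\Big[\Big(1-\frac{19}r\Big)V_r+\frac{10\cdot2^{11}}r\Big]\le\Big(1-\frac8r\Big)V_r+\frac8r\,2^{12}.\end{aligned}$$
By induction, $\mathbb E_sV_r\le2^{12}$ for all $r$. Take $r=t-s\ge t/2$. ∎

### B.3 Proof of Lemma 3

Define
$$\mathcal G_t=\big\{Z_{t,i^*}\le t^{7/8}\ \text{ and }\ Z_{t,i}\ge2t^{7/8}\text{ for all }i\ne i^*\big\}.$$
On this event, for $i\ne i^*$,
$$\underline L_{t,i}\ge Z_{t,i}-Z_{t,i^*}\ge Z_{t,i}/2\ge t^{7/8}.\tag{12}$$
For $t\ge2$, Markov's inequality, Lemma 9, and Lemma 10 with $s=1$ give
$$\mathbb P(\mathcal G_t^c)\le\big(\mathrm{poly}(K)\log^{10}(et)+2^{32}K\Delta_{\min}^{-10}\big)\,t^{-5/4}.$$
Summing over $t$ proves the lemma. ∎

### B.4 Proof of Lemma 4

Let $n=A\Delta_i^2N_i(x^{(k-1)})$, which is determined before round $s$. Every round $m\in[s,t]$ lies in epoch $k-1$ or $k$, so
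$$N_i(w_m)\ge N_i(u_m)\ge\frac n{t\Delta_i^2}.\tag{13}$$
On $\mathcal G_t$, (5) and (12) give
$$q_{t,i}\le\frac{100}{t\Delta_i^2}\max\Big\{1,\frac{2\Delta_it}{Z_{t,i}}\Big\}^2.\tag{14}$$

Suppose that $n\ge6400$. By (13) and (14), the event $\{i\in S_t\}\cap\mathcal G_t$ implies $Z_{t,i}\le\Delta_it/4$. With $r=t-s\ge t/2$, (9) then implies
$$\sum_{m=s}^{t-1}(\hat\ell_{m,i}-\mu_i)\le-\frac{\Delta_ir}2.$$
Since $\hat\ell_{m,i}\ge0$, (13) gives, for every $\lambda>0$,
$$\mathbb E_me^{-\lambda(\hat\ell_{m,i}-\mu_i)}\le\exp\Big(\frac{\lambda^2}2\mathbb E_m\hat\ell_{m,i}^2\Big)\le\exp\Big(\frac{\lambda^2t\Delta_i^2}{2n}\Big).$$
By Chernoff's method, the event has conditional probability at most $e^{-nr/(8t)}\le e^{-n/16}$.

Consequently, for every $n\ge0$,
$$\mathbb P_s(i\in S_t,\ \mathcal G_t)\le e^{1-n/6400}.$$
By the Cauchy–Schwarz inequality, (14) and Lemma 10, the expectation in the lemma is at most $O(1)\,e^{-n/12800}/(t\Delta_i^2)$. The claim follows since $A/12800\ge4$. ∎

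## C Proof of Theorem 5

### C.1 Adversarial regime

We need a variance bound of the type proved by Eldowa et al. (2023), and include a short proof.

**Lemma 11.** *Every probability vector $p$ with positive entries satisfies $\sum_ip_i^{1+1/a}/N_i(p)\le\Lambda$.*

*Proof.* Suppose that $G$ is undirected. Give each arm $i$ an independent exponential clock of rate $p_i$. Let $I$ be the set of arms that ring first in their own neighborhood. This set is independent, and it contains $i$ with probability $p_i/N_i(p)$. The sum therefore equals $\mathbb E\sum_{i\in I}p_i^{1/a}$, which is at most $\alpha^{1-1/a}$ by Hölder's inequality.

For general $G$, apply (7) to the restriction of $p$ to $\{i:N_i(p)\le z\}$. It shows that this set has mass at most $2\alpha z$. Since $p_i\le N_i(p)$, the sum is at most
$$\sum_ip_iN_i(p)^{1/a-1}\le\int_0^1\Big(\frac y{2\alpha}\Big)^{1/a-1}dy=a(2\alpha)^{1-1/a}\le\Lambda.\qquad∎$$

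Let $\psi(p)=-\frac a{a-1}\sum_ip_i^{1-1/a}$, with Bregman divergence $D_\psi$. For nonincreasing learning rates, the standard bound for follow-the-regularized-leader (see Lattimore and Szepesvári, 2020, Chapter 28) reads
$$\sum_{t\le T}\langle p_t-e_i,\hat\ell_t\rangle\le\frac{\psi(e_i)-\min\psi}{\eta_T}+\sum_{t\le T}\sup_{p\ge0}\Big\{\langle p_t-p,\hat\ell_t\rangle-\frac{D_\psi(p,p_t)}{\eta_t}\Big\},$$
where the minimum is over the simplex.

The first numerator is at most $\frac43K^{1/a}$. Since $\hat\ell_t\ge0$, each supremum is attained at some $p\le p_t$. In that region $\partial_{jj}\psi\ge p_{t,j}^{-1-1/a}/a$. The supremum is therefore at most
$$\frac{a\eta_t}2\sum_jp_{t,j}^{1+1/a}\hat\ell_{t,j}^2.$$
By Lemmas 2 and 11, its expectation is at most $a\eta_t\Lambda$. The estimates are unbiased, and exploration costs at most $\sum_t\|v_t\|_1\le\sqrt T$. Hence
$$\mathrm{Reg}(T)\le4\sqrt{a\Lambda K^{1/a}T}+\sqrt T.$$
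Both bounds follow from $(K/\alpha)^{1/a}\le e$.

### C.2 Stochastic regime

**Accuracy of the plans.** Call epoch $k$ *accurate* if $k\ge k_0=64AK^2/\Delta_{\min}^2$ and all averages computed in its step 1 are within $\Delta_{\min}/4$ of their means. Let $\pi_k$ be the probability that epoch $k$ is not accurate.

For $t\ge t_0=(100K)^4$, we have $b_t\le t$, and thus $N_i(w_t)\ge25/t$. It follows that $\mathbb E_te^{-\mathbb 1[i_t\to i]}\le1-1/t$. The number $O_{k,i}$ of observations of arm $i$ before round $2^k$ therefore satisfies
$$\mathbb Ee^{-O_{k,i}}\le t_02^{-k},\qquad \mathbb P(O_{k,i}\le k/2)\le t_0(\sqrt e/2)^k.$$
The successive observations of an arm are i.i.d. Hoeffding's inequality and a union bound over the sample size give, for $k\ge k_0$,
$$\pi_k\le Kt_0(\sqrt e/2)^k+2K\sum_{m>k/2}e^{-m\Delta_{\min}^2/8}.$$
Therefore
$$\sum_{k\ge0}(k+1)\pi_k\le\mathrm{poly}(K/\Delta_{\min}).\tag{15}$$

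In an accurate epoch, $\Delta_j/2\le\hat\Delta_j^{(k)}\le2\Delta_j$ for all $j$. By (6), $4x^\circ$ satisfies the box constraint. Comparing the objectives term by term gives
$$F_{\hat\Delta^{(k)}}(x^{(k)})\le F_{\hat\Delta^{(k)}}(4x^\circ)\le8\kappa.\tag{16}$$

**Regret decomposition.** For $t$ in epoch $k\ge1$,
$$\langle w_t,\Delta\rangle\le\mathbb 1[\mathcal G_t^c]+\mathbb 1[\mathcal G_t]\langle p_t,\Delta\rangle+\langle u_t,\Delta\rangle+\mathbb 1[\mathcal G_t]\sum_{i\in S_t}q_{t,i}\Delta_{o^{(k-1)}(i)}.$$
The first term is controlled by Lemma 3. By (3), the second is at most $K\eta_1^{-4}t^{-3/2}$. Together they contribute $\mathrm{poly}(K/\Delta_{\min})$ to the regret.

For the third term, (16) gives $\langle x^{(k)},\Delta\rangle\le16\kappa$ if epoch $k$ is accurate. In any case, $\langle x^{(k)},\Delta\rangle\le k$.

For the fourth term, note that $j_t=i^*$ on $\mathcal G_t$, so $i^*\notin S_t$. By Lemma 4, its conditional expectation at round $2^{k-1}$ is always $O(K/(t\Delta_{\min}^2))$. Now suppose that epoch $k-1$ is accurate, and write $\hat\Delta$ and $\hat\delta$ for its estimates. Then
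$$\frac{\Delta_{o^{(k-1)}(i)}}{\Delta_i^2}\le\frac{8\hat\delta_i}{\hat\Delta_i^2},\qquad4\Delta_i^2\ge\hat\Delta_i^2.$$
Lemma 4 and (16) thus bound the conditional expectation by $O(F_{\hat\Delta}(x^{(k-1)})/t)=O(\kappa/t)$.

The last two terms therefore have total expectation at most
$$\frac{O(1)}t\Big(\kappa+\big(k+K\Delta_{\min}^{-2}\big)(\pi_{k-1}+\pi_k)\Big).$$
The sum of $1/t$ over an epoch is at most $1$, and the first round costs at most $1$. Summing over $1\le k\le\log_2T$ and using (15) completes the proof. ∎

## D Proof of Theorem 6

A *phase* is a set of rounds $(s,18s]\subseteq[T]$ with $s=18^m\lceil T^{1-\gamma/2}\rceil$ for an integer $m\ge0$. The phases are disjoint, and there are at least $\gamma\log T/(2\log18)-2$ of them.

Fix a phase, and let $X_j$ be the number of plays of arm $j$ in it. Then $N_i(X)$ is the number of observations of arm $i$ in the phase. Let $\mathbb P^0$ denote the law under the given instance, and put $\beta=2\log(8d)$. It suffices to show that, for large $T$ and uniformly over the phases,
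$$\mathbb E^0\langle\Delta,X\rangle=\Omega\big(\max\{c^*,\ \kappa-c^*\log(e\beta)\}\big).\tag{17}$$
The second form of the theorem then follows from $\max\{c^*,\kappa-Lc^*\}\ge\kappa/(1+L)$ for $L\ge0$.

### D.1 A change must be detected within the phase

For $i\ne i^*$, let $\mathbb P^i$ be the law when the mean of arm $i$ changes to $\mu_i-2\Delta_i\in[1/4,3/4]$ after round $s$. The two Bernoulli laws of this arm have likelihood ratio at most $3$. Their $\chi^2$ and Kullback–Leibler divergences, in either direction, are at most $22\Delta_i^2$.

The robustness bound extends to random loss sequences by averaging. It also extends to every time before $T$, by setting the later losses to zero.

Under $\mathbb P^i$, the expected regret against arm $i$ in the first $s$ rounds is at least $-\Delta_is$. Within the phase, each play of another arm adds at least $\Delta_i$. Hence, for large $T$,
$$\mathbb E^i[17s-X_i]\le s+C_0T^{1-\gamma}/\Delta_i\le2s.$$
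Also $\Delta_i\mathbb E^0X_i\le C_0T^{1-\gamma}$. For the event $\mathcal E_i=\{X_i\ge s\}$, Markov's inequality gives
$$\mathbb P^i(\mathcal E_i)\ge\frac78,\qquad\mathbb P^0(\mathcal E_i)\le\frac{C_0T^{-\gamma/2}}{\Delta_i}.\tag{18}$$

By Pinsker's inequality and the chain rule for divergence, $22\Delta_i^2\,\mathbb E^0N_i(X)\ge1$ for large $T$. Thus $22\,\mathbb E^0X$ is feasible for (1), and $\mathbb E^0\langle\Delta,X\rangle\ge c^*/22$. This proves the first part of (17).

### D.2 Arms with misleading samples must be observed

Since the losses are independent, we may generate the observations in the phase from independent infinite sequences, one for each arm. The $n$-th observation of an arm is the $n$-th entry of its sequence. The laws $\mathbb P^i$ and $\mathbb P^0$ differ only in sequence $i$.

For $i\in\mathcal U$, let $Q_{i,n}$ be the likelihood ratio of $\mathbb P^i$ to $\mathbb P^0$ for the first $n$ entries of sequence $i$. With $\rho_i$ from Lemma 8, define
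$$H_i=64\max\Big\{1,\frac1{\beta\rho_i}\Big\},\qquad\tau_i=\inf\{n:Q_{i,n}\ge H_i\},\qquad n_i=\frac{\log H_i}{44\Delta_i^2}.$$
Let $\mathcal L=\{l\in\mathcal U:\tau_l<\infty\}$. Under $\mathbb P^0$, the events $\{l\in\mathcal L\}$ are independent. By Ville's inequality, their probabilities are at most $1/H_l\le\beta\rho_l/64$.

We consider three events for each $i\in\mathcal U$. Let $\mathcal H_n$ be the $\sigma$-field generated by the first $n$ entries of sequence $i$ and all randomness outside that sequence. Both $N_i(X)$ and $\tau_i$ are stopping times for $(\mathcal H_n)$.

**The threshold is reached.** A change of measure at the bounded stopping time $N_i(X)$ gives
$$\mathbb P^i\big(\mathcal E_i,\ N_i(X)<\tau_i\big)\le H_i\,\mathbb P^0(\mathcal E_i).$$
By (18), $\mathbb P^i(N_i(X)\ge\tau_i)\ge3/4$ for large $T$.

**Reaching it takes many observations.** Under $\mathbb P^i$, the process $Q_{i,n}$ is a submartingale with mean at most $e^{22\Delta_i^2n}$. Doob's inequality gives
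$$\mathbb P^i(\tau_i\le n_i)\le H_i^{-1/2}\le1/8.$$

**Few such arms share an observer.** Let $\mathcal D_i$ be the event that
$$\sum_{l\in\mathcal L\setminus\{i\}:\ j\to l}\frac{\delta_l}{\Delta_j}\le\beta\qquad\text{for every }j\text{ with }j\to i.$$
Here $\Delta_j>0$, because $i\in\mathcal U$. The event does not involve sequence $i$, so it has the same probability under $\mathbb P^0$ and $\mathbb P^i$.

For fixed $j$, the sum has independent terms in $[0,1]$. By Lemma 8, its mean is at most $\beta/64$. The expectation of its exponential is therefore at most $e^{(e-1)\beta/64}\le e^{\beta/2}$. Markov's inequality and a union bound give
$$\mathbb P^i(\mathcal D_i^c)\le de^{-\beta/2}=1/8.$$

Combining the three estimates, the event
$$\mathcal C_i=\{N_i(X)\ge\tau_i>n_i\}\cap\mathcal D_i$$
has $\mathbb P^i$-probability at least $1/2$. It belongs to $\mathcal H_{\tau_i}$, and $Q_{i,\tau_i}\le3H_i$ on it. Changing measure at $\tau_i$ yields
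$$\mathbb P^0(\mathcal C_i)\ge\frac1{6H_i}.\tag{19}$$

### D.3 Derivation of the lower bound

For every $j$ and every outcome,
$$\sum_{i\in\mathcal U:\,j\to i}\delta_i\mathbb 1[\mathcal C_i]\le(\beta+1)\Delta_j.$$
Indeed, suppose that some $\mathcal C_i$ in the sum occurs. Its own term is at most $\Delta_j$. Every other nonzero term comes from an arm in $\mathcal L$, so $\mathcal D_i$ bounds their total by $\beta\Delta_j$.

Multiplying by $X_j$ and summing over $j$ gives
$$(\beta+1)\langle\Delta,X\rangle\ge\sum_{i\in\mathcal U}\delta_iN_i(X)\mathbb 1[\mathcal C_i]\ge\sum_{i\in\mathcal U}\delta_in_i\mathbb 1[\mathcal C_i].$$
By the definition of $H_i$,
$$\frac{\log H_i}{H_i}\ge\frac{\beta\rho_i}{64}\log\frac1{\beta\rho_i},$$
where the right side is negative if $\beta\rho_i>1$. Using (19) and $\beta+1\le2\beta$, we obtain
$$\mathbb E^0\langle\Delta,X\rangle\ge\frac1{528\beta}\sum_{i\in\mathcal U}\frac{\delta_i\log H_i}{\Delta_i^2H_i}\ge2^{-16}\sum_{i\in\mathcal U}\frac{\delta_i\rho_i}{\Delta_i^2}\log\frac1{\beta\rho_i}.$$
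By Lemma 8, the last sum is at least $\kappa-c^*\log(e\beta)$. This proves (17), and hence Theorem 6. ∎

### D.4 Proof of Corollary 7

The clique containing $i^*$ contributes nothing to (1) or (4). Every other clique contributes $1/\Delta$ to $c^*$, and contributes
$$\min_{x\ge0}\Big\{\Delta x+\frac d\Delta e^{-\Delta^2x}\Big\}=\frac{\log(ed)}\Delta$$
to $\kappa$. The claim follows from Theorem 6, since
$$\max\{1,\ \log(ed)-\log(2e\log(8d))\}=\Omega(\log(ed)).\qquad∎$$

**Remark 12.** For completeness, we recall how a policy without an adversarial guarantee attains the benchmark (1). It follows the explore, verify and commit scheme of Lattimore and Szepesvári (2017).

1. Play each arm $\lceil\sqrt{\log T}\rceil$ times, and let $\hat x$ solve (1) for the empirical gaps. If the empirical best arm is not unique, run UCB instead.
2. Play the empirical best arm $\lceil\log^2T\rceil$ times, and each other arm $j$ exactly $\lceil\min\{C\hat x_j\log T,\log^2T\}\rceil$ times.
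3. Form Hoeffding intervals with error probability $T^{-2}$ from the observations of step 2. If one interval lies below all the others, commit to its arm. Otherwise run UCB from scratch.

Interval failures contribute $o(1)$ to the regret. With probability $o(1/\log^2T)$, step 1 fails to estimate all gaps within a factor of two, and this also contributes $o(1)$. In the remaining case, for large $T$ and a large universal $C$, step 2 costs $O(c^*\log T)+K$ and step 3 commits to $i^*$. The regret is thus $O(c^*\log T)+o(\log T)$.
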